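# A QUADRATIC LOWER BOUND FOR MONOTONE EQUATIONS WITH AN UNKNOWN SCALING MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract** Descent methods for an asymmetric system $F(x)=0$ in $R^n$ assume that the user can supply a matrix $G$ for which $GF$ is strongly monotone. This paper determines, within a factor $\log n$, the cost of not knowing $G$. Let the solution lie in the unit ball, let $\varepsilon$ be the required accuracy, and let $\kappa$ be the ratio of a bound on $\|F\|$ to the modulus of monotonicity. No Lipschitz constant is prescribed. Suppose that $n$ is large, $\kappa\ge n^{20}$ and $\varepsilon\le10^{-8}$. If $G$ is given, $O(n\log(\kappa/\varepsilon))$ evaluations of $F$ suffice. We prove that if $G$ is only known to exist, every randomized method needs $\Omega(n^2\log(\kappa/\varepsilon)/\log n)$ evaluations, even when $F$ is infinitely differentiable and each evaluation returns all its derivatives. On the other hand, $O(n^2\log(\kappa/\varepsilon))$ evaluations are enough. For deterministic methods and $\varepsilon\le n^{-2}$, the lower bound persists when $GF$ is a gradient and $G$ is symmetric and within $1/n$ of the identity. A lower bound for expected variational inequalities follows as an application.

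## 1. Introduction

Hammond and Magnanti [8] extended the steepest descent method to unconstrained variational inequalities, that is, to asymmetric systems $F(x)=0$. Itoh, Fukushima and Ibaraki [9, Theorem 2] changed the line search and obtained global convergence for a continuously differentiable $F$ whenever the scaling matrix $G$ of the method makes $GF$ strongly monotone. This hypothesis is much weaker than strong monotonicity of $F$. For example, every nonsingular affine mapping satisfies it for some $G$. However, the user has to find $G$, and the choices suggested in [9], which are based on the Jacobian at the initial point, carry no guarantee. Is it enough to know that $G$ exists?

When $G$ is given, cutting plane methods solve the problem with a number of evaluations that is linear in $n$, apart from logarithms [11]. This order is optimal already for convex minimization [12]. One might expect the same order when $G$ is unknown. The matrix has $n^2$ entries, each evaluation returns $n$ real numbers, and an affine mapping is determined by $n+1$ evaluations. We show that the correct order is nevertheless $n^2$. We know of no earlier superlinear lower bound for this problem.

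Upper bounds can be obtained by known techniques. Zhang et al. [15], building on Papadimitriou and Roughgarden [13], solve expected variational inequalities by running a cutting plane method in a space of affine mappings. Anagnostides et al. [1] treat a weighted Minty condition that arises in harmonic games. Bei, Chen and Zhang [2] solve linear inequalities with unknown coefficients from the index of the most violated one, and our difficult mappings reveal information of this kind.

Nearly quadratic lower bounds have recently been proved for convex optimization with function values, by Kerger [10] and Dorn et al. [5], and with a membership oracle, by Vempala [14]. Those oracles return one number per query, whereas ours returns a vector together with all its derivatives. Two ingredients of our proof have precedents in that literature. Kerger also splits the variables into two halves and hides the rows of a maximum of linear functions. Braverman et al. [3] use the least eigenvalue of a Wishart matrix to obtain lower bounds, and Dorn et al. condition such a matrix on adaptive rank-one measurements. Our Lemma 2 is a close relative of these results. The main new step is Lemma 3. It shows that when a matrix is hidden behind an independent Gaussian matrix, evaluations of $F$ can be simulated exactly by a small number of scalar measurements.

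Section 2 formulates the problem. Section 3 gives the upper bound, which adapts the method of [15] and is included to show that the lower bounds are nearly sharp. Section 4 proves the main result, for randomized methods. Section 5 shows that deterministic methods are not helped by a very good approximation of $G$. Section 6 gives the application. As in [9], no Lipschitz constant is prescribed. This matters for the lower bounds, since our mappings have very large derivatives on thin sets.

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\|\cdot\|_\infty$ for the maximum norm, $e_i$ for the coordinate vectors, and $M_i$ for the $i$th row of a matrix $M$.

## 2. Equations with an Unknown Scaling Matrix

For $\kappa\ge1$, let $\mathcal F(n,\kappa)$ be the class of continuous mappings $F:R^n\to R^n$ for which there exist a matrix $G$ with $\|G\|\le1$ and a number $\beta>0$ such that

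$$\langle GF(x)-GF(x'),\,x-x'\rangle\ge\beta\|x-x'\|^2\quad\text{for all }x,x'\in R^n,\tag{2.1}$$

$$\|F(x)\|\le\kappa\beta\quad\text{for }\|x\|\le2,\tag{2.2}$$

and whose zero $x^*$ satisfies $\|x^*\|\le1$. Condition (2.1) implies that $GF$ is a bijection. Hence $G$ is nonsingular, and $x^*$ exists and is unique.

A *method* knows $n$, $\kappa$ and $\varepsilon$. It evaluates $F$ at no more than $T$ points of $R^n$ and returns a point $\hat x$. Each of these points may be any measurable function of the earlier answers and, for a randomized method, of a random seed. The method *solves* $F$ if $\|\hat x-x^*\|\le\varepsilon$ with probability at least $2/3$. In the lower bounds $F$ is of class $C^\infty$, and an evaluation also returns its derivatives of all orders.

Both lower bounds use the following construction. Let $G$ satisfy

$$\langle Gs,s\rangle\ge\tfrac12\|s\|^2\quad\text{for all }s.\tag{2.3}$$

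Let $0<\mu\le1$, and let

$$\ell_j(x)=\langle Gy_j,x\rangle+c_j,\qquad\|y_j\|\le2,\qquad j=1,\dots,N.$$

Put $f=\max_j\ell_j$, and let $j(x)$ be the least index attaining the maximum at $x$. Fix a $C^\infty$ probability density $\psi$ supported in the unit ball. For $\zeta>0$, define

$$f_\zeta(x)=\int\max_j\{\ell_j(x+\zeta^2z)-j\zeta\}\,\psi(z)\,dz,\qquad F_\zeta(x)=G^{-1}\nabla f_\zeta(x)+\mu x.\tag{2.4}$$

**Lemma 1.**

(a) The function $f_\zeta$ is convex and of class $C^\infty$, and $f_\zeta\to f$ uniformly as $\zeta\to0$.

(b) The mapping $GF_\zeta$ is strongly monotone with modulus $\mu/2$, and $\|F_\zeta(x)\|\le4$ for $\|x\|\le2$.

(c) For each $x$ and all sufficiently small $\zeta$, we have $F_\zeta(z)=y_{j(x)}+\mu z$ for all $z$ near $x$.

Proof: Part (a) is immediate. The first assertion of (b) follows from convexity and (2.3). The second holds because $G^{-1}\nabla f_\zeta(x)$ is a convex combination of the $y_j$.

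For small $\zeta$, the value $\ell_j(x)-j\zeta$ at $j=j(x)$ exceeds all the others by at least $\zeta$. Each $\ell_j$ varies by $O(\zeta^2)$ on the ball of radius $2\zeta^2$ about $x$. Hence the same index is maximal throughout that ball, which gives (c). □

The vectors $y_j$ will be chosen so that they reveal nothing about $G$. By (c), an evaluation then discloses only the index $j(x)$.

We carry out the constructions for $n=2m$. For $n=2m+1$, append the component $\mu x_n$ to $F_\zeta$ and a diagonal entry $1$ to $G$. This preserves all the properties used below.

## 3. A Cutting Plane Method

Put $B^*=G^T$ and $w^*=G^Tx^*$. The pair $(B^*,w^*)$ lies in the cube $Q=[-1,1]^{n^2+n}$. By (2.1), each evaluation gives an inequality that is linear in this pair:

$$\langle F(x),B^*x-w^*\rangle\ge\beta\|x-x^*\|^2.\tag{3.1}$$

**Algorithm 1**

Step 0. Choose an iteration limit $K$. Set $Q_1:=Q$ and $k:=1$.

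Step 1. Let $(B^k,w^k)$ be the center of gravity of $Q_k$. If some unit vector $s$ satisfies $\|B^ks\|<1/(4\kappa)$, compute $y=F(s)-F(0)$ and define
$$h_k(B,w)=\langle y,(B-B^k)s\rangle/\|y\|.$$
Otherwise put $x^k=(B^k)^{-1}w^k$. Return $x^k$ if $F(x^k)=0$, and if not, define
$$h_k(B,w)=\langle F(x^k),Bx^k-w\rangle/\|F(x^k)\|.$$

Step 2. Set $Q_{k+1}:=Q_k\cap\{h_k\ge0\}$. If $k<K$, increase $k$ by one and go to Step 1.

Step 3. Find weights $\lambda_k\ge0$ with sum $1$ that minimize $\max_Q\sum_k\lambda_kh_k$. Return a point $x^l$ such that the points $x^k$ within distance $2\varepsilon$ of it have total weight at least $2/3$. □

**Theorem 1.** Let $0<\varepsilon\le1/2$ and $F\in\mathcal F(n,\kappa)$. With a suitable $K=O(n^2\log(n\kappa/\varepsilon))$, Algorithm 1 returns a point within $3\varepsilon$ of $x^*$. If $G$ is given and $Q$ is replaced by $\{B^*\}\times[-1,1]^n$, then $K=O(n\log(n\kappa/\varepsilon))$ suffices.

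Proof: The algorithm is unaffected by a positive rescaling of $F$, so assume $\beta=1$. For a unit vector $s$ and $y=F(s)-F(0)$, conditions (2.1) and (2.2) give

$$\langle y,B^*s\rangle/\|y\|\ge1/(2\kappa).\tag{3.2}$$

In particular, $\|G^{-1}\|\le2\kappa$.

Next let $\Delta=\|x-x^*\|\ge\varepsilon$, $g=GF(x)$ and $a=\langle g,x-x^*\rangle\ge\Delta^2$. Monotonicity between $x$ and $x^*+g/\|g\|$ yields
$$\|g\|\le a+\kappa(\Delta+1)\le3\kappa a/\varepsilon^2.$$
Therefore

$$a/\|F(x)\|\ge\sigma:=\varepsilon^2/(6\kappa^2).\tag{3.3}$$

Call step $k$ *good* if $x^k$ is defined and lies within $\varepsilon$ of $x^*$. By (3.1)–(3.3), $h_k(B^*,w^*)$ is always nonnegative, and it is at least $\sigma$ unless the step is good.

Each $h_k$ vanishes at the center of gravity of $Q_k$. Grünbaum's theorem [7] states that such a cut retains at most the fraction $1-1/e$ of the volume. Also $|h_k|\le M:=5\kappa n^2$ on $Q$, since $\|x^k\|\le4\kappa\sqrt n$.

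Suppose that some $\theta\in Q$ satisfies $h_k(\theta)\ge\sigma/3$ for all $k$. Then $Q_{K+1}$ contains $\theta+\frac{\sigma}{6M}(Q-\theta)$. This is impossible once $K$ is a large enough multiple of $(\dim Q)\log(6M/\sigma)$.

By the minimax theorem, the weights of Step 3 then satisfy $\sum_k\lambda_kh_k\le\sigma/3$ on $Q$. Evaluating at $(B^*,w^*)$ shows that the good steps have weight at least $2/3$. Thus a point $x^l$ as in Step 3 exists, and every such point is within $2\varepsilon$ of a good one. □

## 4. Lower Bound for Randomized Methods

We first show that a certain linear system cannot be solved from $m^2/4$ scalar measurements of its matrix. We then embed this system in a mapping whose evaluations can be simulated by such measurements.

Let $Z$ be an $m$ by $m+1$ matrix of independent standard normal variables, and put

$$W=ZZ^T,\qquad R(W)=\|W^{-1}e_1\|/\sqrt m.$$

Let $\lambda$ be the least eigenvalue of $W$, let $u$ be a corresponding unit eigenvector, and let $q=\langle e_1,W^{-1}e_1\rangle$. We use four standard facts; see [6] for the Wishart distribution.

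(i) The density of $W$ is proportional to $\exp(-\operatorname{tr}W/2)$ on the positive semidefinite cone. Translation by $sI$ therefore gives $P(\lambda>s)=e^{-ms/2}$, so that $P(m\lambda\le\tau)\le\tau/2$.

(ii) The number $1/q$ is the squared distance from the first row of $Z$ to the span of the other rows. It is chi-square with two degrees of freedom, so that $P(1/q\le\tau)\le\tau/2$.

(iii) Up to sign, $u$ is uniform on the sphere and independent of $\lambda$. For $m\ge3$, its first coordinate satisfies $P(\sqrt m\,|u_1|\le a)\le a$.

(iv) The norm of an $a$ by $b$ standard normal matrix exceeds $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [4]. Hence $P(\|W\|>9m)\to0$ as $m\to\infty$.

The spectral decomposition of $W$ gives

$$\frac{\sqrt m\,|u_1|}{m\lambda}\le R(W)\le\Big(\frac q{m\lambda}\Big)^{1/2}.\tag{4.1}$$

Together with (i) and (ii), this implies

$$P(R(W)>\rho)\le1/\rho\quad\text{for all }\rho>0.\tag{4.2}$$

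A *measurement* is the exact value of a linear functional of $W$.

**Lemma 2.** Let $m$ be sufficiently large. If a possibly randomized procedure makes at most $m^2/4$ adaptive measurements and returns a number $\hat R$, then

$$P(|\hat R-R(W)|>1)\ge2\cdot10^{-6}.$$

Proof: By averaging over the seed, we may assume that the procedure is deterministic. We may also assume that its error probability is at most $1/10$. Give it $\operatorname{tr}W$ as an additional first measurement. After orthogonalizing and padding, we may suppose that the functionals are orthonormal and that their number is exactly $\lfloor m^2/4\rfloor+1$.

Complete these functionals to an orthonormal basis of the symmetric matrices, chosen measurably from the outcomes. Each basis element depends only on the preceding coordinates of $W$. By Fubini's theorem, the passage from $W$ to these coordinates preserves Lebesgue measure.

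It follows from (i) that, given the outcomes, $W$ is uniformly distributed on the set $S$ of positive semidefinite matrices consistent with them. Almost surely $S$ is a compact convex set of dimension $d$, where $m^2/4\le d\le m^2$.

Let $W^0$ be an element of $S$ of least spectral norm. For $0<t<1$, the subset $tW^0+(1-t)S$ occupies the fraction $(1-t)^d$ of $S$. If $W\in S$ lies outside this subset, then the matrix $(W-tW^0)/(1-t)$ is consistent with the outcomes but does not belong to $S$. It is therefore not positive semidefinite, and so $\lambda<t\|W^0\|$.

Take $\tau=1/1728$ and $t=\tau/(9m^2)$. Whenever $\|W^0\|\le9m$, we obtain

$$P(m\lambda\le\tau\mid\text{outcomes})\ge1-(1-t)^d\ge td/2\ge\tau/72.\tag{4.3}$$

Let $E$ be the event that $\hat R\le11$ and $\|W^0\|\le9m$. It is determined by the outcomes. Since $\|W^0\|\le\|W\|$, fact (iv), inequality (4.2) and the assumed error probability give $P(E)\ge1/2$. Hence
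$$P(E,\ m\lambda\le\tau)\ge\tau/144.$$
On the other hand, (i) and (iii) give
$$P(m\lambda\le\tau,\ \sqrt m\,|u_1|\le1/144)\le\tau/288.$$

Thus, with probability at least $\tau/288>2\cdot10^{-6}$, we have simultaneously $\hat R\le11$, $m\lambda\le\tau$ and $\sqrt m\,|u_1|>1/144$. In that case (4.1) gives $R(W)>12$. □

Now let $X$ be an $m$ by $m$ matrix of independent $N(0,1/m)$ variables, independent of $W$. Write $x=(p,v)\in R^m\times R^m$, and fix $b\in R^m$ and $0<\omega\le1$. Consider the following $4m$ affine functions, indexed by $j=(i,\alpha)$ and numbered in a fixed order:

$$\ell_{(i,\alpha)}(x)=\begin{cases}\alpha\,\big(p_i+\langle X_i,v\rangle\big),&\alpha=\pm2,\\[2pt]\alpha\,\big(p_i+\langle X_i,v\rangle+\omega(\langle W_i,v\rangle-b_i)\big),&\alpha=\pm1.\end{cases}\tag{4.4}$$

The matrix $W$ appears only as a small perturbation of $X$. It can affect the index $j(x)$ only when two of these functions nearly tie.

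The next procedure exploits this. It knows $X$, has access to $W$ through measurements, and answers a sequence of requests for $j(x)$. It maintains subspaces $V_i\subset R^m$ on which the functionals $\langle W_i,\cdot\rangle$ are known. We write $P_i$ for the orthogonal projection onto $V_i$.

**Algorithm 2**

Step 0. Set $V_i:=\{0\}$ for $i=1,\dots,m$.

Step 1. Receive the next point $x=(p,v)$.

Step 2. Put $d_i=\|v-P_iv\|$. Let $\tilde\ell_j$ be the value of (4.4) with $\langle W_i,v\rangle$ replaced by $\langle W_i,P_iv\rangle$. Call two distinct indices $j=(i,\alpha)$ and $j'=(i',\alpha')$ *ambiguous* if

$$d:=\max(d_i,d_{i'})>0\quad\text{and}\quad|\tilde\ell_j-\tilde\ell_{j'}|\le18m\omega d.\tag{4.5}$$

Step 3. If there is an ambiguous pair, take the first one and perform a *repair*: measure $\langle W_i,v\rangle$ and $\langle W_{i'},v\rangle$, adjoin $v$ to both $V_i$ and $V_{i'}$, and go to Step 2. Otherwise answer with the least index maximizing $\tilde\ell_j$, and go to Step 1. □

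Each repair makes another $d_i$ vanish, so every request is answered.

**Lemma 3.**

(a) If $\|W\|\le9m$, every answer of Algorithm 2 equals $j(x)$.

(b) Fix $W$, and fix a deterministic rule that chooses $T$ points successively from the earlier answers. For each $k\ge1$, the probability over $X$ that at least $k$ repairs occur is at most

$$(8m)^T(480\,m^4\omega)^k.\tag{4.6}$$

Proof: If $\|W\|\le9m$, then $|\tilde\ell_j-\ell_j(x)|\le9m\omega d_i$. For a pair that is not ambiguous, either both values are exact or their difference exceeds the sum of the two errors. So all comparisons, including ties, are decided correctly. This proves (a).

To a run with at least $k$ repairs, attach the following *record*:

- the answers given before the $k$th repair, padded to a list of length $T$;
- the nondecreasing sequence of request numbers at which the first $k$ repairs occur;
- the ambiguous pairs of these repairs.

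The number of records is at most
$$(4m)^T\,2^{T+k}\,(16m^2)^k=(8m)^T(32m^2)^k.$$
A record determines the requested points and the subspaces $V_i$ up to the $k$th repair, without any further reference to $X$.

Fix a record that can occur. At its $s$th repair, condition (4.5) reads

$$|\langle A^s,X\rangle+\gamma_s|\le18m\omega d,\qquad A^s=\alpha e_iv^T-\alpha'e_{i'}v^T.\tag{4.7}$$

Here the inner product is the Frobenius one, and $A^s$, $\gamma_s$ and $d$ depend only on the record and on $W$.

Let $\mathcal A$ be the space of matrices whose $l$th row lies in $V_l$ for every $l$, where the $V_l$ are taken just before this repair. It contains $A^1,\dots,A^{s-1}$, because each earlier repair enlarged both of its subspaces. The distance from $A^s$ to $\mathcal A$ is
$$(\alpha^2d_i^2+\alpha'^2d_{i'}^2)^{1/2}\quad\text{if }i\ne i',\qquad\qquad|\alpha-\alpha'|\,d_i\quad\text{if }i=i'.$$
In both cases it is at least $d$.

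Consequently, given $\langle A^1,X\rangle,\dots,\langle A^{s-1},X\rangle$, the variable $\langle A^s,X\rangle$ is normal with standard deviation at least $d/\sqrt m$. The conditional probability of (4.7) is therefore at most $36m^{3/2}\omega/\sqrt{2\pi}\le15m^{3/2}\omega$. The record thus has probability at most $(15m^{3/2}\omega)^k$. Summing over the records proves (b). □

We can now prove the main theorem.

**Theorem 2.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\kappa\ge n^{20}$ and $0<\varepsilon\le10^{-8}$. If a randomized method solves every $C^\infty$ mapping in $\mathcal F(n,\kappa)$ with at most $T$ evaluations of $F$ and its derivatives, then

$$T\ge c\,n^2\,\frac{\log(\kappa/\varepsilon)}{\log n}.\tag{4.8}$$

The conclusion holds even if the method solves only those mappings for which $\|x^*\|\le10^8\varepsilon$ and for which (2.1), (2.2) hold with $\beta=4/\kappa$ and with $\langle Gs,s\rangle\ge n^{-5}\|s\|^2$ for all $s$.

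Proof: In (2.4) and (4.4), choose

$$b=\frac{2\varepsilon}{\sqrt m}\,e_1,\qquad\mu=\frac{80m^4}\kappa,\qquad\omega=\frac{10^{12}m^{11}\varepsilon}\kappa,\qquad G^T=\begin{pmatrix}I&X\\0&m^3W\end{pmatrix}.$$

For large $n$ we have $\mu,\omega\le1$. The functions (4.4) have the form required in Section 2, with

$$y_{(i,\alpha)}=\alpha(e_i,0)\ \text{ for }\alpha=\pm2,\qquad y_{(i,\alpha)}=\alpha(e_i,\omega m^{-3}e_i)\ \text{ for }\alpha=\pm1.$$

These vectors depend on neither $X$ nor $W$.

Call $(X,W)$ *regular* if
$$\|X\|\le3,\qquad\|W\|\le9m,\qquad\lambda\ge m^{-2},\qquad R(W)\le10^7.$$
By (i), (iv) and (4.2), regularity fails with probability at most $2\cdot10^{-7}$ for large $m$.

*The mappings belong to the class.* Fix a regular pair. Then $\|G\|\le10m^4$, and
$$\langle Gx,x\rangle\ge\|p\|^2-3\|p\|\|v\|+m\|v\|^2\ge\tfrac12\|x\|^2.$$
By Lemma 1, $F_\zeta$ satisfies (2.1) and (2.2) with the matrix $G/(10m^4)$ and $\beta=4/\kappa$. The quadratic form of this matrix is at least $n^{-5}\|s\|^2$.

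We next locate the zero $x^*$ of $F_\zeta$. With $r=p+Xv$, we have
$$f(x)=\max\{2\|r\|_\infty,\ \|r+\omega(Wv-b)\|_\infty\}.$$
This function vanishes at $x^\circ=(-Xv^\circ,v^\circ)$, where $v^\circ=W^{-1}b$. Moreover,

$$\|v^\circ\|=2\varepsilon R(W),\qquad\|x^\circ\|\le4\|v^\circ\|\le8\cdot10^7\varepsilon.\tag{4.9}$$

For any $x$ we have $\|r\|_\infty\le f(x)/2$ and $\omega\|W(v-v^\circ)\|_\infty\le3f(x)/2$. Hence

$$\|x-x^\circ\|\le\|r\|+4\|v-v^\circ\|\le7m^3f(x)/\omega.\tag{4.10}$$

Since $\nabla f_\zeta(x^*)=-\mu Gx^*$, convexity and (2.3) give
$$f_\zeta(x^*)-f_\zeta(x^\circ)\le-\mu\langle Gx^*,x^*-x^\circ\rangle\le-\mu\langle Gx^\circ,x^*-x^\circ\rangle\le\frac\omega{14m^3}\|x^*-x^\circ\|.$$
The last step uses $\mu\|G\|\|x^\circ\|\le6.4\cdot10^{10}m^8\varepsilon/\kappa$. Combining this with (4.10), we find
$$\|x^*-x^\circ\|\le28m^3\omega^{-1}\sup|f_\zeta-f|.$$

Thus $x^*\to x^\circ$ as $\zeta\to0$. For small $\zeta$ we have $\|x^*\|\le10^8\varepsilon\le1$, so $F_\zeta$ is one of the mappings that the method solves.

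*The method estimates $R(W)$ from indices.* Define the *ideal run* of the method by answering an evaluation at $x$ with the value and derivatives of $z\mapsto y_{j(x)}+\mu z$. For each seed, Lemma 1(c) shows that the run on $F_\zeta$ coincides with the ideal run for all sufficiently small $\zeta$. Letting $\zeta\to0$, we conclude that the output $(\hat p,\hat v)$ of the ideal run lies within $2\varepsilon$ of $x^\circ$ with probability at least $2/3$. By (4.9), the number $\|\hat v\|/(2\varepsilon)$ is then within $1$ of $R(W)$.

Take the median of this number over 301 independent ideal runs. By Hoeffding's inequality, for every regular pair the median is within $1$ of $R(W)$ except with probability at most $e^{-301/18}<10^{-7}$. Its computation uses at most $301T$ indices $j(x)$ and no other information about $(X,W)$.

*The indices are simulated by measurements.* Put $k=\lfloor m^2/8\rfloor$. Given access to measurements of $W$, draw $X$ and the seeds, and compute the median with the indices supplied by Algorithm 2. If a $k$th repair is required, stop and return $0$.

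This procedure makes at most $m^2/4$ measurements. By Lemma 3, its error probability is at most
$$3\cdot10^{-7}+(8m)^{301T}(480m^4\omega)^k.$$
Lemma 2 forces the last term to be at least $10^{-6}$. Since $\kappa\ge n^{20}$, we have $480m^4\omega\le(\varepsilon/\kappa)^{1/5}$ for large $n$. Therefore
$$301\,T\log(8m)\ge\frac k5\log(\kappa/\varepsilon)-14,$$
which proves (4.8). □

For $\kappa=n^{20}$ and $\varepsilon=10^{-8}$, Theorems 1 and 2 give $O(n\log n)$ evaluations when $G$ is known and $\Omega(n^2)$ when it is not.

## 5. Lower Bound for Symmetric Scalings near the Identity

The matrix $G$ of Section 4 is asymmetric and far from the identity. For deterministic methods, neither feature is needed. In the next theorem, $F$ is the gradient of a strongly convex function with respect to an unknown inner product that is very close to the usual one. The proof combines the Gaussian estimate used above with the resisting oracle of Nemirovsky and Yudin [12].

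**Theorem 3.** Let $n$ be sufficiently large, $\kappa\ge n^{20}$ and $0<\varepsilon\le n^{-2}$. Suppose that a deterministic method solves every $F\in\mathcal F(n,\kappa)$ of the form $F=G^{-1}\nabla\varphi$, where $\varphi$ is strongly convex and of class $C^\infty$, and $G$ is symmetric with $\|G-I\|\le1/n$. Then (4.8) holds with an absolute constant $c>0$.

Proof: In this proof, $X$ has independent $N(0,m^{-6})$ entries. By Markov's inequality for the squared Frobenius norm, the set $\mathcal X=\{\|X\|\le2m^{-2}\}$ has probability at least $3/4$. For $X\in\mathcal X$, put

$$G=\begin{pmatrix}I&-X\\-X^T&I+X^TX\end{pmatrix}.$$

Then $\|G-I\|\le1/n$. For $x=(p,v)$ we have $Gx=(r,w)$, where $r=p-Xv$ and $w=v-X^Tr$. Also $\langle Gx,x\rangle=\|r\|^2+\|v\|^2$. Set

$$K=\lfloor(m-1)/2\rfloor,\quad\mu=16/\kappa,\quad\rho=m^2\varepsilon,\quad\eta=\mu m^4\varepsilon,\quad\tau=3\sqrt m\,\eta\rho.$$

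As the affine functions of Section 2, take $\pm r_i$ and $\pm w_i-\rho$ for $i=1,\dots,m$, together with

$$g_j(x)=\eta\{\langle u^j,w\rangle+10(K+1-j)\varepsilon\},\qquad j=0,\dots,K.$$

The orthonormal vectors $u^j$ will be chosen during the run. The corresponding vectors $y$ are $\pm(e_i,0)$, $\pm(0,e_i)$ and $(0,\eta u^j)$. There are at most $5m$ functions.

Call $x$ *inside* if $\|r\|_\infty\le\tau$ and $\|w\|_\infty\le2\rho$. For any choice of the $u^j$, we have $g_j(x)\le\eta(\sqrt m\|w\|_\infty+\rho)$. This bound is less than $\|w\|_\infty-\rho$ when $\|w\|_\infty>2\rho$, and it is at most $\tau$ otherwise. So no $g_j$ is maximal at a point that is not inside.

An adversary maintains a subset of $\mathcal X$, vectors $v^1,\dots,v^k$ with span $V$, and vectors $u^0,\dots,u^k$. Initially $k=0$, and $u^0$ is any unit vector. A query $x=(p,v)$ is treated as follows.

1. Split the current set of matrices according to whether $x$ is inside, and keep a part of largest probability.
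2. If $x$ is inside and $\operatorname{dist}(v,V)>\varepsilon$, increase $k$ by one and put $v^k=v$. Choose a unit vector $u^k$ orthogonal to the new $V$ and to $u^0,\dots,u^{k-1}$.
3. Split the set again according to the first maximal function among those already defined. Keep a part of largest probability, and answer as in an ideal run.

Every $u^j$ with $j\ge k$ is or will be orthogonal to the present $V$. At an inside point, $\|X^Tr\|\le\sqrt m\,\tau\le\varepsilon$, so that $|\langle u^j,w\rangle|\le2\varepsilon$ for $j\ge k$. It follows that $g_k(x)>g_j(x)$ for $j>k$. Hence the functions defined later never change an earlier answer.

During $T$ queries, the retained set has probability at least $\frac34(10m)^{-T}$. Suppose that $k$ reaches $K$. Then each $\langle X_i,v^l\rangle$, for $i\le m$ and $l\le K$, is confined to a fixed interval of length $2\tau$. Each $v^l$ has distance more than $\varepsilon$ from the span of its predecessors. By successive conditioning, the retained set has probability at most
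$$(m^3\tau/\varepsilon)^{mK}\le(\varepsilon/\kappa)^{mK/5}.$$
Comparing the two bounds gives (4.8).

It remains to exclude the case that the method stops with $k<K$ and returns $(\hat p,\hat v)$. Choose the remaining orthonormal vectors $u^j$ orthogonal to $V$ and to $\hat v$. This is possible because $2K+1\le m$. Fix a retained $X$. For small $\zeta$, Lemma 1 shows that $F_\zeta$ produces the same run. It satisfies (2.1) and (2.2) with the matrix $G/2$ and $\beta=4/\kappa$. Moreover, $GF_\zeta=\nabla\varphi$ for
$$\varphi(x)=f_\zeta(x)+\tfrac\mu2\langle Gx,x\rangle.$$

Put $v^\circ=-10\varepsilon\sum_j(K+1-j)u^j$ and $x^\circ=(Xv^\circ,v^\circ)$. Then $\|v^\circ\|\le\rho$ and $f(x^\circ)=0$. Since $x^*$ minimizes $\varphi$, for small $\zeta$ we have
$$f(x^*)+\tfrac\mu2\langle Gx^*,x^*\rangle\le\mu\rho^2=\eta\varepsilon.$$

As $f\ge0$, this gives $\|x^*\|\le2\rho\le1$, so the method must solve $F_\zeta$. It also gives $g_K(x^*)\le\eta\varepsilon$ and $\|r^*\|_\infty\le\eta\varepsilon$, whence $\langle u^K,v^*\rangle\le-8\varepsilon$. But $\langle u^K,\hat v\rangle=0$, so the output is at distance at least $8\varepsilon$ from $x^*$. This is a contradiction. □

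## 6. Application to Expected Variational Inequalities

Let $S$ be the unit ball of $R^n$. Following Zhang et al. [15], call a probability distribution $\nu$ on $S$ a *$\delta$-solution of the expected variational inequality with linear deviations* if

$$E_{x\sim\nu}\langle F(x),\phi(x)-x\rangle\ge-\delta\quad\text{for every affine mapping }\phi:S\to S.\tag{6.1}$$

They compute such a distribution in polynomial time by a cutting plane method in a space of dimension about $n^2$. The next result shows that a quadratic number of evaluations is unavoidable, already at inverse polynomial accuracy.

**Corollary 1.** Let $n$ be sufficiently large and $0<\delta\le n^{-80}$. Suppose that a randomized method finds a solution of (6.1), with probability at least $2/3$, for every $C^\infty$ mapping with $\|F\|\le4$ on $S$. Then it needs $\Omega(n^2\log(1/\delta)/\log n)$ evaluations in the worst case.

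Proof: Put $\kappa=\delta^{-1/4}$, $\varepsilon=1/\kappa$ and $a=n^{-5}$. Let $F$ and $G$ be as in the last sentence of Theorem 2, and define
$$\phi(x)=x-aG^T(x-x^*).$$
Since $\|I-aG^T\|^2\le1-a^2$ and $\|x^*\|\le a/2$, the mapping $\phi$ sends $S$ into $S$. By (2.1) and (6.1),
$$E_{x\sim\nu}\|x-x^*\|^2\le\frac\delta{a\beta}=\frac{n^5}{4\kappa^3}\le\varepsilon^2.$$
The mean of $\nu$ is therefore within $\varepsilon$ of $x^*$, and Theorem 2 applies. □

## 7. Conclusion

The scaling matrix in the convergence theorem of [9] is information that no method can replace cheaply. For large $n$, $\kappa\ge n^{20}$ and $\varepsilon\le10^{-8}$, knowing the matrix permits a solution with $O(n\log(\kappa/\varepsilon))$ evaluations. Without it, the number of evaluations required lies between constant multiples of $n^2\log(\kappa/\varepsilon)/\log n$ and $n^2\log(\kappa/\varepsilon)$. The lower bound covers every rule that builds a scaling from values and derivatives of $F$.

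The numerical constants have not been optimized. Three questions remain open: whether the factor $\log n$ can be removed, whether Theorem 3 extends to randomized methods, and whether a superlinear lower bound holds when the Lipschitz constant of $F$ is at most $\beta$ times a polynomial in $n$.
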